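# Necessary and Sufficient Conditions on the Constraint Sets for the Regularization of Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Browder–Tikhonov regularization of variational inequalities with perturbed data in reflexive, smooth and strictly convex Banach spaces. The operators are maximal monotone, the constraint sets meet the interiors of their domains, and the errors in the operator and the right-hand side are of smaller order than the regularization parameter. In spaces with the Kadeč-Klee property we find conditions on the approximating constraint sets which are necessary and sufficient for strong convergence to the minimal-norm solution in all solvable problems of this class. No growth, coercivity or boundedness hypothesis is needed. If convergence is required for every centre of regularization, the conditions become Mosco convergence, fast convergence at the non-extreme points of the constraint set, and a condition at the extreme points which is void in finite dimension. In particular, the growth conditions in a theorem of Alber, Butnariu and Ryazantseva can be replaced by solvability of the problem.

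**Mathematics Subject Classification (2020):** Primary 47J06, 47J20; Secondary 47H05, 47H14.

**Key words:** Monotone operator, Variational inequality, Regularization method, Mosco convergence, Normal cone, Extreme point.

## 1 Introduction

Throughout, $X$ is a real reflexive, smooth and strictly convex Banach space with normalized duality mapping $J$. Given a maximal monotone operator $A:X\to2^{X^*}$, a vector $f\in X^*$ and a nonempty closed convex set $\Omega\subseteq X$, we look for $x\in\Omega$ such that, for some $\xi\in Ax$,
$$\langle \xi-f,y-x\rangle\ge0,\quad\forall y\in\Omega.\tag{1}$$
The solution set is denoted by $\mathcal S$. When only approximations $A_k$, $f^k$, $\Omega_k$ of the data are known, the method of Tikhonov [17] and Browder [6] computes $x^k\in\Omega_k$ such that, for some $\xi^k\in A_kx^k$,
$$\langle \xi^k+\alpha_kJx^k-f^k,y-x^k\rangle\ge0,\quad\forall y\in\Omega_k.\tag{2}$$
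The sets $\Omega_k$ are always nonempty, closed and convex, and $0<\alpha_k\to0$. We ask exactly how the sets $\Omega_k$ must approach $\Omega$, relative to $\alpha_k$, for $x^k$ to converge to the minimal-norm element $\bar x$ of $\mathcal S$.

Sufficient conditions go back to Mosco [13]. Ryazantseva [16] and Alber and Notik [3] require the Hausdorff distance $\mathcal H(\Omega_k,\Omega)$ to be $o(\alpha_k)$, and a relaxed form of this requirement appears in [1]. Related perturbation results are due to Tossings [18] and to Liu and Nashed [12]; see also the monograph [4].

The closest work to ours is that of Alber, Butnariu and Ryazantseva [2]. Their Theorem 3.2 assumes *fast Mosco convergence* of $\Omega_k$ relative to $\{\alpha_k\}$, with all the sets inside $\operatorname{Int}(\operatorname{Dom}A)$. It gives weak convergence to $\bar x$, and strong convergence under the Kadeč-Klee property, provided that $\{x^k\}$ is bounded. Boundedness is derived there from any of three growth conditions (C1)–(C3), all of which fail already for $A_k=A=0$ and $f^k=f\ne0$. Later work treats quasi-variational inequalities [11], pseudomonotone operators [5], and convergence rates for a fixed constraint set [14]. We do not pursue those directions. To our knowledge, the conditions imposed on the sets $\Omega_k$ in this literature are sufficient ones only.

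We improve [2, Theorem 3.2] in two ways. Both hold under an assumption on the operators and right-hand sides (A1 below) which is weaker than the one in [2].

First, the growth conditions are superfluous. Under fast Mosco convergence, $\{x^k\}$ is bounded if and only if (1) is solvable, as in the classical case of exact data.

Second, in spaces with the Kadeč-Klee property we replace fast Mosco convergence by conditions which are necessary and sufficient for strong convergence in all solvable problems. They involve only the sets and the parameters. They are simplest when convergence is required for every regularizer $J(\cdot-u)$, $u\in X$. In finite dimension they then say that $\Omega_k$ converges to $\Omega$, and does so fast at every *non-extreme* point of $\Omega$. As a consequence we determine, in spaces with the Kadeč-Klee property, the sets $\Omega$ for which Hausdorff convergence at an arbitrarily slow rate is enough for all these regularizers. Closed balls are among them. Necessity always refers to the class of all problems, with multivalued operators allowed; a particular problem may need less.

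Section 2 collects the tools. Section 3 states the results and compares them with [2]. Section 4 proves them through a series of lemmas.

## 2 Preliminaries

We write $B_R$ for the closed ball of radius $R$ about the origin of $X$, and $N_C$ for the normal cone operator of a closed convex set $C$. Thus (1) and (2) read
$$f\in Ax+N_\Omega x,\qquad f^k\in A_kx^k+N_{\Omega_k}x^k+\alpha_kJx^k.$$
A weak accumulation point of a sequence is the weak limit of a subsequence. The space $X$ has the *Kadeč-Klee property* if $w^k\rightharpoonup w$ and $\|w^k\|\to\|w\|$ imply $w^k\to w$. The mapping $J$ is single valued and strictly monotone, and
$$\langle Jx,x-y\rangle\ge\|x\|\,(\|x\|-\|y\|).\tag{3}$$
We quote two results of Rockafellar [15].

LEMMA 2.1. *Let $T,T':X\to2^{X^*}$ be maximal monotone.*

*(i) If $\operatorname{Dom}T\cap\operatorname{Int}(\operatorname{Dom}T')\neq\emptyset$, then $T+T'$ is maximal monotone.*

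*(ii) For every $\alpha>0$ and $g\in X^*$ there is exactly one $x$ with $g\in Tx+\alpha Jx$.*

Let $\pi(x,\xi):=\langle\xi,x\rangle$. A subset of $X\times X^*$ is monotone when $\pi(P-Q)\ge0$ for any two of its elements. Since $\pi$ is a quadratic form,
$$\pi((1-t)P+tQ)=(1-t)\pi(P)+t\pi(Q)-t(1-t)\pi(P-Q),\quad\forall t\in\mathbb R.\tag{4}$$
A *test operator* is a maximal monotone operator with domain $X$ and bounded range. The next lemma produces test operators with prescribed values. It uses the Debrunner–Flor theorem [9] in this form: if $C\subset X^*$ is a closed ball, $G\subset X\times C$ is monotone and $x\in X$, then $G\cup\{(x,\xi)\}$ is monotone for some $\xi\in C$.

LEMMA 2.2. *Let $K\subseteq\mathbb N$ be infinite and let $P_k\rightharpoonup P$ $(k\in K)$ in $X\times X^*$. Suppose that $\pi(P_k-P)>0$ and $\pi(P_k-Q)\ge0$ for some $Q$ and all $k\in K$. Then there are an infinite set $K'\subseteq K$ and a test operator whose graph contains $Q$ and all $P_k$, $k\in K'$.*

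*Proof.* For fixed $j$, weak convergence gives
$$\pi(P_k-P_j)=\pi(P_k-P)+\pi(P_j-P)+o(1),\quad k\to\infty,$$
which is positive for large $k$. We can therefore choose $K'$ inductively so that $\{Q\}\cup\{P_k:k\in K'\}$ is monotone. This set lies in $X\times C$, where $C=\{\xi:\|\xi\|_*\le r\}$ for some $r$.

By Zorn's lemma it is contained in a set $G$ which is maximal among the monotone subsets of $X\times C$. By the Debrunner–Flor theorem, $G$ has domain $X$. Suppose that $G\cup\{(x,\xi)\}$ is monotone. For each $v\in X$ there is $(x+v,\eta)\in G$, so $\langle\xi,v\rangle\le\langle\eta,v\rangle\le r\|v\|$. Hence $\xi\in C$ and $(x,\xi)\in G$. Thus $G$ is maximal monotone. □

The sequence $\{\Omega_k\}$ is *M-convergent* to $\Omega$ (Mosco [13]) if:

(M1) every $y\in\Omega$ is the strong limit of points $y^k\in\Omega_k$;

(M2) every weak accumulation point of a sequence of points $w^k\in\Omega_k$ lies in $\Omega$.

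DEFINITION 2.1. A point $y\in\Omega$ is *fast* if:

(i) $\operatorname{dist}(y,\Omega_k)=o(\alpha_k)$;

(ii) $\limsup_k\alpha_k^{-1}\langle\nu,w^k-y\rangle\le0$ for every $\nu\in N_\Omega y$ and every bounded sequence $w^k\in\Omega_k$, with $k$ ranging over an infinite subset of $\mathbb N$.

Fast Mosco convergence [2, Definition 2.1] requires (i) at all points of $\Omega$. It also requires that, for every weakly convergent sequence $w^k\in\Omega_k$ with $k$ in an infinite set, there be $u^k\in\Omega$ with $\alpha_k^{-1}(w^k-u^k)\rightharpoonup0$ along a subsequence. This implies M-convergence. Since $\langle\nu,w^k-y\rangle\le\langle\nu,w^k-u^k\rangle$, it also implies that *every* point of $\Omega$ is fast.

DEFINITION 2.2. A *normal sequence with limit* $(z,n)$ is a family $\{(z^k,n^k)\}_{k\in K}$, where $K\subseteq\mathbb N$ is infinite, such that $z^k\in\Omega_k$, $n^k\in N_{\Omega_k}z^k$, $z^k\rightharpoonup z$ and $n^k\rightharpoonup n$. With it we associate the quotients
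$$q_k(y,\nu):=\alpha_k^{-1}\langle n^k-\nu,z^k-y\rangle,\quad(y,\nu)\in X\times X^*.\tag{5}$$
Limits involving a normal sequence are taken along $K$.

LEMMA 2.3. *Let $\{\Omega_k\}$ be M-convergent to $\Omega$, and consider a normal sequence with limit $(z,n)$.*

*(i) We have $z\in\Omega$ and $\liminf\langle n^k,z^k\rangle\ge\langle n,w\rangle$ for all $w\in\Omega$.*

*(ii) If $\limsup q_k(z,n)\le0$, then $\langle n^k,z^k\rangle\to\langle n,z\rangle$ and $n\in N_\Omega z$.*

*(iii) If $y$ is fast and $\nu\in N_\Omega y$, then $\liminf q_k(y,\nu)\ge0$.*

*Proof.* (i) By (M2), $z\in\Omega$. If $\Omega_k\ni w^k\to w$, then $\langle n^k,z^k\rangle\ge\langle n^k,w^k\rangle\to\langle n,w\rangle$.

(ii) Since $\alpha_kq_k(z,n)=\langle n^k,z^k\rangle-\langle n,z\rangle+o(1)$, we have $\limsup\langle n^k,z^k\rangle\le\langle n,z\rangle$. Both claims now follow from (i).

(iii) Let $y^k$ be the point of $\Omega_k$ nearest to $y$. Then $\langle n^k,z^k-y\rangle\ge\langle n^k,y^k-y\rangle=o(\alpha_k)$. Definition 2.1(ii) takes care of the term $-\langle\nu,z^k-y\rangle$. □

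## 3 The Main Results

The operators and right-hand sides are subject to the following requirement.

ASSUMPTION **A1.**

*(i) The operators $A$ and $A_k$ are maximal monotone, $\Omega\cap\operatorname{Int}(\operatorname{Dom}A)\ne\emptyset$, and there is a bounded sequence $v^k\in\Omega_k\cap\operatorname{Int}(\operatorname{Dom}A_k)$.*

*(ii) For every $(y,\eta)\in\operatorname{Graph}A$ and $R>0$ there are numbers $\varepsilon_k\to0$ such that, for large $k$,*
$$\langle\xi-\eta,x-y\rangle\ge-\varepsilon_k\alpha_k(1+\|\xi\|_*),\quad\forall x\in\Omega_k\cap B_R,\ \forall\xi\in A_kx.$$

*(iii) $\|f^k-f\|_*=o(\alpha_k)$.*

By Lemma 2.1, under A1 the problem (2) has a unique solution $x^k$. The set $\mathcal S=(A+N_\Omega)^{-1}f$ is closed and convex, so $\bar x$ is well defined when $\mathcal S\neq\emptyset$.

By the monotonicity of $A$, condition A1(ii) holds if, for every $R$,
$$\sup\{\operatorname{dist}(\xi,Ax):x\in\Omega_k\cap B_R,\ \xi\in A_kx\}=o(\alpha_k).\tag{6}$$
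It also holds if each $(y,\eta)\in\operatorname{Graph}A$ is within $o(\alpha_k)$ of some $(y^k,\eta^k)\in\operatorname{Graph}A_k$, with no uniformity in $(y,\eta)$. Indeed, the monotonicity of $A_k$ then gives
$$\langle\xi-\eta,x-y\rangle\ge\langle\xi-\eta^k,y^k-y\rangle+\langle\eta^k-\eta,x-y\rangle.$$
Lemma 4.5 below shows that A1 covers the setting of [2, Theorem 3.2].

Our conditions on the sets are the following. The first governs which solution is selected, and the second governs convergence of the norms.

**(G1)** *Every normal sequence with limit $(z,n)$ and with $\limsup q_k(z,n)\le0$ satisfies $\liminf q_k(y,\nu)\ge0$ for all $(y,\nu)\in\operatorname{Graph}N_\Omega$ such that $\|y\|<\|z\|$.*

**(G2)** *Every normal sequence with limit $(z,n)$ and with $\liminf\|z^k\|>\|z\|$ satisfies $\liminf q_k(z,n)\ge0$.*

THEOREM 3.1. *Suppose that A1 holds and that $\{\Omega_k\}$ is M-convergent to $\Omega$.*

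*(a) Every weak accumulation point of $\{x^k\}$ solves (1). In particular, if $\mathcal S=\emptyset$, then $\|x^k\|\to\infty$.*

*(b) If (G1) holds, then every weak accumulation point of $\{x^k\}$ equals $\bar x$.*

*(c) If (G1) and (G2) hold and $\mathcal S\ne\emptyset$, then*
$$x^k\rightharpoonup\bar x\quad\text{and}\quad\|x^k\|\to\|\bar x\|.\tag{7}$$

*(d) Even without (G1) and (G2), (7) holds if $\mathcal S\neq\emptyset$ and $\bar x$ is a strong limit of solutions which are fast points.*

Under the Kadeč-Klee property, (7) means $x^k\to\bar x$. Part (a) is the analogue of [2, Theorem 3.1(a)]. Part (d) at once removes the growth conditions from [2, Theorem 3.2].

COROLLARY 3.1. *Suppose that A1 holds and that $\{\Omega_k\}$ is fast Mosco convergent to $\Omega$ relative to $\{\alpha_k\}$. Then $\{x^k\}$ is bounded if and only if (1) is solvable, and in that case (7) holds.*

We turn to the converse. A *test problem* is a solvable problem (1) in which $A$ is a test operator and $f=0$, regularized with the exact data $A_k=A$, $f^k=0$. Only the constraint set is perturbed. In a test problem $x^k$ is always well defined, and A1 holds whenever (M1) does.

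THEOREM 3.2. *(a) If $\{\Omega_k\}$ is M-convergent to $\Omega$ and (G1) fails, then in some test problem $\{x^k\}$ has a weak accumulation point different from $\bar x$.*

*(b) If $\{\Omega_k\}$ is M-convergent to $\Omega$ and (G2) fails, then $\limsup\|x^k\|>\|\bar x\|$ in some test problem.*

*(c) If $x^k\to\bar x$ in every test problem, then $\{\Omega_k\}$ is M-convergent to $\Omega$.*

*(d) If $X$ lacks the Kadeč-Klee property and $\Omega_k=\Omega=X$, then in some test problem $\{x^k\}$ does not converge strongly.*

Call the pair $(\{\Omega_k\},\{\alpha_k\})$ *regularizing* if $x^k\to\bar x$ in every test problem. It is common to replace $Jx^k$ in (2) by $J(x^k-u)$, where the *centre* $u$ is an initial guess (see, e.g., [14]). The target $\bar x$ is then the solution nearest to $u$, and we speak of a pair which is *regularizing with centre $u$*. Two translation invariant conditions describe the pairs which work for all centres.

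**(F)** *Every non-extreme point of $\Omega$ is fast.*

**(G2′)** *Every normal sequence with limit $(z,n)$ and with $\liminf\|z^k-z\|>0$ satisfies $\liminf q_k(z,n)\ge0$.*

THEOREM 3.3. *Let $X$ have the Kadeč-Klee property.*

*(a) The pair $(\{\Omega_k\},\{\alpha_k\})$ is regularizing if and only if $\{\Omega_k\}$ is M-convergent to $\Omega$ and (G1), (G2) hold.*

*(b) It is regularizing with every centre if and only if $\{\Omega_k\}$ is M-convergent to $\Omega$ and (F), (G2′) hold.*

*In either case, strong convergence extends from test problems to all solvable problems whose data satisfy A1.*

Conditions (G2) and (G2′) are void in finite dimension. In any dimension, a normal sequence violating (G2′) has a subsequence with $\limsup q_k(z,n)<0$. By Lemma 2.3(ii),(iii), the point $z$ is then not fast. So, given M-convergence and (F), condition (G2′) concerns only extreme points $z$. It is not needed for a problem with more than one solution: there $\bar x$ is a limit of solutions which are not extreme in $\Omega$, and Theorem 3.1(d) applies.

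The next two corollaries describe when every choice of parameters works, and a case in which none does.

COROLLARY 3.2. *Let $X$ have the Kadeč-Klee property. The following properties of $\Omega$ are equivalent:*

*(i) Every pair with $\mathcal H(\Omega_k,\Omega)\to0$ and $0<\alpha_k\to0$ is regularizing with every centre.*

*(ii) Every boundary point $z$ of $\Omega$ is extreme, and every sequence in $\Omega$ which converges weakly to $z$ converges strongly.*

*In particular, (i) holds when $\Omega$ is a closed ball.*

COROLLARY 3.3. *Let $X$ have the Kadeč-Klee property. If every $\Omega_k$ is finite dimensional and some bounded subset of $\Omega$ is not relatively compact, then no choice of $\{\alpha_k\}$ makes the pair regularizing with every centre.*

Such Galerkin schemes are still covered, problem by problem, by Theorem 3.1(d). If $\Omega_k\subseteq\Omega$, then $\bar x$ is fast as soon as $\operatorname{dist}(\bar x,\Omega_k)=o(\alpha_k)$.

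Three examples, all M-convergent, separate the conditions. In the first two, $A_k=A$ and $f^k=f$.

EXAMPLE 3.1. In the Euclidean plane take $\Omega=\mathbb R\times\{0\}$, $\Omega_k=\mathbb R\times\{\alpha_k\}$, $A(t,s)=(-s,t)$ and $f=0$. Then (G2) holds and $\bar x=0$, but $x^k=(1,\alpha_k)$.

EXAMPLE 3.2. In $\ell^2$ with its standard basis take $\Omega=\{0\}$, $\Omega_k=\mathbb Re^k$, $\alpha_k=k^{-2}$, $A=0$ and $f=\sum_kk^{-1}e^k$. Then (G1) and (F) hold trivially, but $x^k=ke^k$ is unbounded.

EXAMPLE 3.3. Condition (G1) is strictly weaker than (F). In the Euclidean plane let
$$\Omega=[0,1]^2,\quad\Omega_k=\{(t,s)\in\Omega:s\ge e^{k(t-2)}\},\quad\alpha_k=e^{-3k}.$$
No point of the lower edge is fast. To check (G1), take a normal sequence with $z^k=(t_k,s_k)\to z$ and a point $y=(a,b)\in\Omega$ with $\|y\|<\|z\|$. Since $\Omega_k\subset\Omega$, it suffices to show that $\langle n^k,z^k-y\rangle\ge0$ for large $k$.

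We have $n^k\in N_\Omega z^k+\lambda_k(ks_k,-1)$, where $\lambda_k\ge0$, and $\lambda_k=0$ unless $s_k=e^{k(t_k-2)}$. If $\lambda_k>0$ infinitely often, then $z=(t,0)$ with $t>a$. In all cases, for large $k$,
$$\langle n^k,z^k-y\rangle\ge\lambda_k\big[s_k(k(t_k-a)-1)+b\big]\ge0.$$

## 4 Proofs of the Main Results

In Lemmas 4.1–4.4 we assume A1 and M-convergence. Fix $y^0\in\Omega\cap\operatorname{Int}(\operatorname{Dom}A)$ and $R>\|y^0\|$. Since $\{x^k\}$ is not known to be bounded, we work with the truncated problem
$$\xi^k+n^k+m^k+\alpha_kJz^k=f^k,\qquad\xi^k\in A_kz^k,\quad n^k\in N_{\Omega_k}z^k,\quad m^k\in N_{B_R}z^k.\tag{8}$$
A solution $z^k$ lies in $\Omega_k\cap B_R$, and equals $x^k$ if $m^k=0$. The first lemma adapts the uniform boundedness argument of Fitzpatrick, Hess and Kato [10].

LEMMA 4.1. *If (8) holds for $k$ in an infinite set $K$, then $\{\xi^k\}_{k\in K}$ is bounded. Consequently,*
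$$\liminf\alpha_k^{-1}\langle\xi^k-\eta,z^k-y\rangle\ge0,\quad\forall(y,\eta)\in\operatorname{Graph}A.\tag{9}$$

*Proof.* Take $\Omega_k\ni y^k\to y^0$. For large $k$ we have $y^k\in\Omega_k\cap B_R$, so (8) gives
$$\langle\xi^k,z^k-y^k\rangle\le\langle f^k-\alpha_kJz^k,z^k-y^k\rangle,$$
and the right side is bounded. Choose $r>0$ with $y^0+B_r\subseteq\operatorname{Dom}A$. For $v\in B_r$ and $\eta\in A(y^0+v)$, A1(ii) gives, for large $k$,
$$\langle\xi^k,y^0+v-z^k\rangle\le\langle\eta,y^0+v-z^k\rangle+\alpha_k(1+\|\xi^k\|_*).$$
Put $\delta_k:=\alpha_k+\|y^k-y^0\|$. Adding the two inequalities, we obtain
$$\langle\xi^k,v\rangle\le C_v+\delta_k\|\xi^k\|_*,$$
with $C_v$ independent of $k$. The same holds for $-v$. Thus the functionals $\xi^k/(1+\delta_k\|\xi^k\|_*)$ are pointwise bounded. By the Banach–Steinhaus theorem their norms are bounded by some $M$. Hence $\|\xi^k\|_*\le2M$ as soon as $M\delta_k\le1/2$. Now (9) follows from A1(ii). □

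The next lemma contains the basic estimate. The identification of the limit follows the usual argument for generalized pseudomonotonicity [7].

LEMMA 4.2. *Suppose that (8) holds for $k$ in an infinite set and that $\|m^k\|_*\to0$. Then, along a subsequence, $(z^k,n^k)$ is a normal sequence with some limit $(z,n)$, the norms $\|z^k\|$ converge to some $\rho\in[\|z\|,R]$, and*
$$\limsup q_k(y,\nu)\le-\rho(\rho-\|y\|)\quad\text{whenever }y\in B_R,\ f-\nu\in Ay.\tag{10}$$
*Moreover, $f-n\in Az$, $\limsup q_k(z,n)\le0$ and $z\in\mathcal S$.*

*Proof.* By (8), $\xi^k+n^k\to f$ strongly. By Lemma 4.1, $\{n^k\}$ is therefore bounded, and we can pass to a subsequence along which $z^k\rightharpoonup z$, $n^k\rightharpoonup n$ and $\|z^k\|\to\rho$.

Let $y\in B_R$ and $\eta:=f-\nu\in Ay$. By (8),
$$n^k-\nu=(f^k-f)-(\xi^k-\eta)-m^k-\alpha_kJz^k.$$
Pair this with $z^k-y$ and divide by $\alpha_k$. The four terms are estimated by A1(iii), by (9), by $\langle m^k,z^k-y\rangle\ge0$ and by (3), respectively. This gives (10).

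We have $\xi^k\rightharpoonup\xi:=f-n$. Lemma 2.3(i) with $w=z$ gives $\limsup\langle\xi^k,z^k\rangle\le\langle\xi,z\rangle$. By (9), every $(y,\eta)\in\operatorname{Graph}A$ then satisfies
$$0\le\limsup\langle\xi^k-\eta,z^k-y\rangle\le\langle\xi-\eta,z-y\rangle.$$
By maximality, $\xi\in Az$. So (10) applies to $(z,n)$ and yields $\limsup q_k(z,n)\le0$. Lemma 2.3(ii) gives $n\in N_\Omega z$, and hence $z\in\mathcal S$. □

When $\mathcal S\ne\emptyset$, we fix $\bar\nu\in N_\Omega\bar x$ with $f-\bar\nu\in A\bar x$.

LEMMA 4.3. *In the situation of Lemma 4.2 the following hold.*

*(i) Condition (G1) implies $z=\bar x$.*

*(ii) Condition (G2) implies $\rho=\|z\|$.*

*(iii) If $\|\bar x\|<R$ and $\bar x$ is a strong limit of fast solutions, then $z=\bar x$ and $\rho=\|\bar x\|$.*

*Proof.* Since $z\in\mathcal S$, we have $\|\bar x\|\le\|z\|\le\rho\le R$.

(i) If $z\ne\bar x$, then $\|\bar x\|<\|z\|$, and (10) gives $\limsup q_k(\bar x,\bar\nu)<0$. As $\limsup q_k(z,n)\le0$, this contradicts (G1).

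(ii) If $\rho>\|z\|$, then (10) gives $\limsup q_k(z,n)<0$, contradicting (G2).

(iii) Let $y\in B_R$ be a fast solution, and take $\nu\in N_\Omega y$ with $f-\nu\in Ay$. Lemma 2.3(iii) and (10) give $\rho\le\|y\|$. Letting $y\to\bar x$, we obtain $\rho=\|z\|=\|\bar x\|$, so $z=\bar x$. □

Any weakly convergent subsequence of $\{x^k\}$ solves (8) with $m^k=0$ for a large enough $R$. Lemmas 4.2 and 4.3(i) therefore prove Theorem 3.1(a),(b). The next lemma proves parts (c) and (d) by showing that the truncation eventually becomes inactive.

LEMMA 4.4. *Under the hypotheses of Theorem 3.1(c) or (d), (7) holds.*

*Proof.* Take $R>\max\{\|y^0\|,\|\bar x\|,\sup_k\|v^k\|\}$. Applying Lemma 2.1(i) twice, both times at the point $v^k$, we see that $A_k+N_{\Omega_k}+N_{B_R}$ is maximal monotone. Hence (8) has a solution for every $k$.

We claim that $\|m^k\|_*\to0$. Since $m^k\in N_{B_R}z^k$, we have $\langle m^k,z^k\rangle=R\|m^k\|_*$. Take $\Omega_k\ni y^k\to\bar x$. Using (8), the boundedness of $\{\xi^k\}$, and (9) at $(\bar x,f-\bar\nu)$, we get
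$$\begin{aligned}(R-\|y^k\|)\|m^k\|_*&\le\langle m^k,z^k-y^k\rangle\le\langle f^k-\xi^k-\alpha_kJz^k,z^k-y^k\rangle\\&=\langle f-\xi^k,z^k-\bar x\rangle+o(1)\le\langle\bar\nu,z^k-\bar x\rangle+o(1).\end{aligned}$$
By (M2), the upper limit of the last expression is nonpositive. Since $\|y^k\|\to\|\bar x\|<R$, the claim follows.

By Lemmas 4.2 and 4.3, every subsequence of $\{z^k\}$ has a further subsequence along which $z^k\rightharpoonup\bar x$ and $\|z^k\|\to\|\bar x\|$. So this holds for the whole sequence. For large $k$ we then have $\|z^k\|<R$, hence $m^k=0$ and $z^k=x^k$. □

We now check that the setting of [2, Theorem 3.2], where the operators need not be maximal, is covered. The argument is a quantitative form of the one in [2, Lemma 2.3]. Demiclosedness means that the graph is sequentially closed in the strong × weak topology.

LEMMA 4.5. *Let $A$ and $A_k$ be monotone, with $A$ convex valued and demiclosed on $\operatorname{Int}(\operatorname{Dom}A)$. Let $\Omega,\Omega_k\subseteq\operatorname{Int}(\operatorname{Dom}A)$ and $\Omega_k\subseteq\operatorname{Int}(\operatorname{Dom}A_k)$. Assume (M1), A1(iii), and $\mathcal H(A_kx,Ax)\le p(x)\beta_k$ on $\operatorname{Dom}A$, where $0<\beta_k=o(\alpha_k)$ and $p$ is bounded on bounded sets. Then any maximal monotone extensions $\bar A$, $\bar A_k$ satisfy A1. Passing to them leaves $\mathcal S$ unchanged, and a solution of (2) remains a solution.*

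*Proof.* Let $x\in\operatorname{Int}(\operatorname{Dom}A)$, and let $T$ be a monotone operator with $\mathcal H(Tw,Aw)<\beta$ for all $w$ near $x$. Let $\bar T$ be a monotone extension of $T$ and $\xi\in\bar Tx$. For a unit vector $v$ and small $t>0$, choose $\eta_t\in A(x+tv)$ and $\xi_t\in T(x+tv)$ with $\|\xi_t-\eta_t\|_*<\beta$. Then
$$\langle\xi,v\rangle\le\langle\xi_t,v\rangle\le\langle\eta_t,v\rangle+\beta.$$
A monotone operator is locally bounded in the interior of its domain. Letting $t\to0$ along a suitable sequence, we therefore find $\eta\in Ax$ with $\langle\xi-\eta,v\rangle\le\beta$. Since $v$ is arbitrary and $Ax$ is closed and convex, the separation theorem gives $\operatorname{dist}(\xi,Ax)\le\beta$.

Taking $T=A$ and $\beta\to0$ shows that $\bar A=A$ on $\operatorname{Int}(\operatorname{Dom}A)$. Taking $T=A_k$ gives (6) for the extensions. The sequence $\{v^k\}$ is provided by (M1), and the remaining assertions are immediate. □

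The next lemma proves Theorem 3.2(a). A normal sequence violating (G1) need not directly produce a monotone set, so we first move it slightly by extrapolation. The return to the original points is an instance of the transportation formula for enlargements of monotone operators [8]; here it follows from (4).

LEMMA 4.6. *If $\{\Omega_k\}$ is M-convergent to $\Omega$ and (G1) fails, then in some test problem $\{x^k\}$ has a weak accumulation point $x^*$ with $\|x^*\|>\|\bar x\|$.*

*Proof.* After passing to a subsequence, we have a normal sequence with limit $(z,n)$, a pair $(y,\nu)\in\operatorname{Graph}N_\Omega$ and $\delta>0$ such that
$$\|y\|<\|z\|,\qquad\limsup q_k(z,n)\le0,\qquad q_k(y,\nu)\le-\delta.$$
By Lemma 2.3(ii), $n\in N_\Omega z$. Let $M:=\sup\|z^k\|$ and $g:=LJz$, where $L>0$ satisfies
$$L\|z\|(\|z\|-\|y\|)>M^2/4.\tag{11}$$
Multiplying $n^k$, $n$ and $\nu$ by the same large positive constant, we may assume that $\delta\ge1+\|g\|_*(M+\|y\|)$. Set
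$$P_k:=(z^k,-n^k-\alpha_kg),\qquad P:=(z,-n),\qquad Q:=(y,-\nu).$$
The monotonicity of $N_\Omega$ gives $\pi(Q-P)\le0$. For suitable positive numbers $\varepsilon_k\to0$ we also have
$$\begin{aligned}d_k:=\pi(P_k-Q)&=-\alpha_k\big[q_k(y,\nu)+\langle g,z^k-y\rangle\big]\ge\alpha_k,\\ \pi(P_k-P)&=-\alpha_k\big[q_k(z,n)+\langle g,z^k-z\rangle\big]>-\varepsilon_k\alpha_k.\end{aligned}$$

Put $\theta_k:=\varepsilon_k\alpha_k/d_k\in(0,\varepsilon_k]$ and $P_k':=(1+\theta_k)P_k-\theta_kQ$. Then $P_k'\rightharpoonup P$. By (4) with $t=-\theta_k$, every $W\in X\times X^*$ satisfies
$$\pi(P_k'-W)=(1+\theta_k)\big[\pi(P_k-W)+\varepsilon_k\alpha_k\big]-\theta_k\pi(Q-W).\tag{12}$$
The right side is positive both for $W=P$ and for $W=Q$. Lemma 2.2 yields a test operator $A$ whose graph contains $Q$ and the points $P_k'$ for $k$ in an infinite set $K'$. Since $-\nu\in Ay$, the point $y$ solves (1) with $f=0$. We thus have a test problem with $\|\bar x\|\le\|y\|$.

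For $W\in\operatorname{Graph}A$ and $k\in K'$, both $\pi(P_k'-W)$ and $\pi(Q-W)$ are nonnegative. So (12) gives $\pi(P_k-W)\ge-\varepsilon_k\alpha_k$. By (2), we may take $W=(x^k,-\zeta^k-\alpha_kJx^k)$ with some $\zeta^k\in N_{\Omega_k}x^k$. Then
$$-\varepsilon_k\alpha_k\le-\langle n^k-\zeta^k,z^k-x^k\rangle+\alpha_k\langle Jx^k-g,z^k-x^k\rangle.$$
The first term on the right is nonpositive, because $N_{\Omega_k}$ is monotone. With (3) we obtain
$$\|x^k\|^2-M\|x^k\|+\langle g,z^k-x^k\rangle\le\varepsilon_k,\quad k\in K'.$$
Hence $\{x^k\}_{k\in K'}$ is bounded. Let $x^*$ be a weak accumulation point of it. Since $t^2-Mt\ge-M^2/4$ for all real $t$,
$$L\|z\|(\|z\|-\|x^*\|)\le\langle g,z-x^*\rangle\le M^2/4.$$
By (11), $\|x^*\|>\|y\|\ge\|\bar x\|$. □

The following lemma completes the proof of Theorem 3.2.

LEMMA 4.7. *Statements (b), (c) and (d) of Theorem 3.2 hold.*

*Proof.* (b) There is a normal sequence with limit $(z,n)$ such that $\liminf\|z^k\|>\|z\|$ and $q_k(z,n)\le-\delta<0$. By Lemma 2.3(ii), $n\in N_\Omega z$. After scaling $n^k$ and $n$, we may assume that $\delta>\sup\|z^k\|\|z^k-z\|$. Let $P_k:=(z^k,-n^k-\alpha_kJz^k)$ and $P=Q:=(z,-n)$. Then $P_k\rightharpoonup P$ and
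$$\pi(P_k-P)=-\alpha_k\big[q_k(z,n)+\langle Jz^k,z^k-z\rangle\big]>0.$$
For the operator given by Lemma 2.2 and $f=0$, the point $z$ solves (1), and $x^k=z^k$ for $k\in K'$. Thus $\limsup\|x^k\|>\|z\|\ge\|\bar x\|$.

(c) Subdifferentials of Lipschitz convex functions are test operators. For $y\in\Omega$ and $A=\partial\|\cdot-y\|$ we have $\mathcal S=\{y\}$. Hence $x^k\to y$, which proves (M1).

Suppose that $\Omega_k\ni w^k\rightharpoonup z\notin\Omega$ along an infinite set $K$. Choose $g\in X^*$ with $\langle g,z-w\rangle\ge1$ for all $w\in\Omega$. Let $M:=\sup_{k\in K}\|w^k\|$ and
$$\varphi(x):=\max\{0,\ \langle g,z-x\rangle,\ \|x\|-M\}.$$
This function is convex, Lipschitz and coercive, so it attains its minimum on $\Omega$, and $A=\partial\varphi$ defines a test problem. The point $x^k$ minimizes $\varphi+\frac{\alpha_k}2\|\cdot\|^2$ on $\Omega_k$. Therefore $\varphi(x^k)\le\varphi(w^k)+\alpha_kM^2/2\to0$ along $K$. Since $\varphi(\bar x)\ge1$, this contradicts $x^k\to\bar x$. So (M2) holds.

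(d) Take $w^k\rightharpoonup z$ with $\|w^k\|\to\|z\|$ and $\inf\|w^k-z\|>0$. Then $z\ne0$. The midpoints $u^k:=(w^k+z)/2$ also satisfy $u^k\rightharpoonup z$ and $\|u^k\|\to\|z\|$. From
$$2\|u^k\|^2-\|u^k\|\|w^k\|\le\langle Ju^k,z\rangle\le\|u^k\|\|z\|$$
we get $t_k:=\langle Ju^k,z\rangle/\|u^k\|^2\to1$. For large $k$ the points $z^k:=(t_k-1/k)u^k$ satisfy
$$\langle Jz^k,z-z^k\rangle=k^{-1}(t_k-1/k)\|u^k\|^2>0.$$
Apply Lemma 2.2 to $P_k=(z^k,-\alpha_kJz^k)$ and $P=Q=(z,0)$. In the resulting test problem, $x^k=z^k$ for $k\in K'$. This subsequence converges to $z$ weakly but not strongly. □

Theorem 3.3(a) follows from Theorems 3.1(c) and 3.2(a)–(c).

For part (b), translation by $-u$ reduces the centre $u$ to the centre $0$. It preserves A1, M-convergence, the class of test problems and the quotients (5). The norm inequalities in (G1) and (G2) become $\|y-u\|<\|z-u\|$ and $\liminf\|z^k-u\|>\|z-u\|$. The first holds for some $u$ exactly when $y\ne z$ (take $u=y$). The second holds for some $u$ exactly when $\liminf\|z^k-z\|>0$ (take $u=z$). Hence (G2) for all centres is (G2′), and (G1) for all centres is the following condition.

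**(G1′)** *Every normal sequence with limit $(z,n)$ and with $\limsup q_k(z,n)\le0$ satisfies $\liminf q_k(y,\nu)\ge0$ for all $(y,\nu)\in\operatorname{Graph}N_\Omega$ such that $y\neq z$.*

The next lemma therefore completes the proof of Theorem 3.3.

LEMMA 4.8. *If $\{\Omega_k\}$ is M-convergent to $\Omega$, then (G1′) is equivalent to (F).*

*Proof.* Assume (F), and take a normal sequence and a pair $(y,\nu)$ as in (G1′). By Lemma 2.3(ii), $n\in N_\Omega z$ and
$$\alpha_kq_k(y,\nu)\to\langle n,z-y\rangle+\langle\nu,y-z\rangle.$$
Both terms are nonnegative. If one is positive, then $q_k(y,\nu)\to\infty$. If both vanish, then $n$ and $\nu$ are normal to $\Omega$ at $y':=(y+z)/2$, and so is $\nu':=(n+\nu)/2$. Identity (4) with $t=1/2$ then gives
$$q_k(y,\nu)=2q_k(y',\nu')-q_k(z,n).$$
The point $y'$ is not extreme, so it is fast. Lemma 2.3(iii) yields $\liminf q_k(y,\nu)\ge0$.

Conversely, assume (G1′), and let $y\pm h\in\Omega$ with $h\ne0$. We show that $y$ is fast.

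Suppose that $d_k:=\operatorname{dist}(y,\Omega_k)\ge\delta\alpha_k$ for some $\delta>0$ and infinitely many $k$. For these $k$, let $z^k$ be the point of $\Omega_k$ nearest to $y$, and let $n^k:=J(y-z^k)/d_k$. This is a unit vector in $N_{\Omega_k}z^k$. By (M1), $z^k\to y$. Along a subsequence, $n^k\rightharpoonup n$ with $\|n\|_*\le1$. The resulting normal sequence has limit $(y,n)$, and
$$\alpha_kq_k(y,n)=-d_k+\langle n,y-z^k\rangle\le0.$$
By (G1′), $\liminf q_k(y\pm h,0)\ge0$. But
$$q_k(y+h,0)+q_k(y-h,0)=-2d_k/\alpha_k\le-2\delta,$$
a contradiction. So Definition 2.1(i) holds.

Suppose that Definition 2.1(ii) fails. Then there are $\nu\in N_\Omega y$, $\delta>0$ and points $z^k\in\Omega_k$, with $k$ in an infinite set, such that $z^k\rightharpoonup z$ and $\langle\nu,z^k-y\rangle\ge\delta\alpha_k$. The normal sequence $(z^k,0)$ has $q_k(z,0)=0$. Since $\langle\nu,h\rangle=0$, we have $\nu\in N_\Omega(y+h)$ and
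$$q_k(y+h,\nu)=q_k(y,\nu)\le-\delta.$$
One of the points $y$, $y+h$ differs from $z$, and this contradicts (G1′). □

It remains to prove the last two corollaries.

LEMMA 4.9. *Corollaries 3.2 and 3.3 hold.*

*Proof. Corollary 3.2, (ii)⇒(i).* Hausdorff convergence implies M-convergence. Let $y\in\Omega$ be non-extreme. By (ii), $y+B_r\subseteq\Omega$ for some $r>0$, so $N_\Omega y=\{0\}$. If $y\notin\Omega_k$, separating $y$ from $\Omega_k$ shows that $\mathcal H(\Omega_k,\Omega)\ge r$. Hence $y\in\Omega_k$ for large $k$, and $y$ is fast. This proves (F).

Condition (G2′) now needs to be checked only when $z$ is a boundary point. If $\Omega_k\ni z^k\rightharpoonup z$, then $z^k$ is within $o(1)$ of $\Omega$, and (ii) gives $z^k\to z$. So (G2′) holds, and Theorem 3.3(b) applies. Closed balls satisfy (ii) by strict convexity and the Kadeč-Klee property.

*Corollary 3.2, (i)⇒(ii).* Let $z$ be a boundary point. Choose $h^k\to0$ with $z-h^k\notin\Omega$, and put $\Omega_k:=\Omega+h^k$ and $\alpha_k:=\operatorname{dist}(z,\Omega_k)$. For this pair $z$ is not fast. By Theorem 3.3(b), $z$ is extreme. Thus all non-extreme points of $\Omega$ are interior points.

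Now suppose that $\Omega\ni w^k\rightharpoonup z$ with $\inf\|w^k-z\|>0$. The midpoints $(w^k+z)/2$ are non-extreme, hence interior. So there is a unit vector $\nu\in N_\Omega z$, and the numbers $\delta_k:=\langle\nu,z-w^k\rangle$ are positive and tend to zero. Take a unit vector $e$ with $\langle\nu,e\rangle=1$, and set
$$\Omega_k:=\overline{\operatorname{conv}}\big((\Omega-\delta_ke)\cup\{w^k\}\big),\qquad\alpha_k:=\delta_k^2.$$
Then $\mathcal H(\Omega_k,\Omega)\le\delta_k$ and $\nu\in N_{\Omega_k}w^k$. The normal sequence $(w^k,(1+\delta_k)\nu)$ has limit $(z,\nu)$ and $q_k(z,\nu)=-1$. This violates (G2′), contrary to Theorem 3.3(b).

*Corollary 3.3.* Suppose that the pair is regularizing with every centre, so that (F) holds. Fix a non-extreme point $y\in\Omega$. The closed convex set $C:=(y+\Omega)/2$ consists of non-extreme points of $\Omega$. It is therefore the union of the closed sets
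$$C_j:=\{w\in C:\operatorname{dist}(w,\Omega_k)\le j\alpha_k\text{ for all }k\},\quad j\in\mathbb N.$$
By Baire's theorem, some $C_j$ contains a set $D=C\cap(w^0+B_r)$ with $w^0\in C$ and $r>0$. For each $k$, the set $D$ lies within $j\alpha_k$ of a bounded finite dimensional set, so $D$ is totally bounded. Every bounded subset of $C$ is mapped into $D$ by a homothety with centre $w^0$ and positive ratio. Hence all bounded subsets of $C$, and thus of $\Omega$, are relatively compact. This contradicts the hypothesis. □
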